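\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\Sk}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}
\title{Free Information Flow Can Defeat Truth Seeking\\ on Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does free information flow still lead a society to the truth when its members talk only to their acquaintances? We study the noisy Hegselmann--Krause truth seeking model on an undirected network, with confidence threshold $\epsilon\le1/4$, unbiased uniform noise of strength $0<\delta<\epsilon/10$, and truth $A\in[\delta,1-\delta]$. Let $f$ be a continuous map of this interval into itself. We prove that connected networks can make the non-seekers hold the opinion $f(A)$, to any precision, if and only if $f(1-A)=1-f(A)$. The network does not depend on $A$, the initial opinions are arbitrary, and the share of truth seekers can approximate any number in $(0,1)$. The error is measured before the latest noise term is added, and is averaged over time and over the non-seekers. In particular, noise can carry nearly a whole society from the truth to its mirror image, in a time linear in the population. The networks are large and purpose-built, and consist of communities of very different degrees. If the non-seeker communities in the same family have asymptotically equal degrees, their average opinion asymptotically lies between the truth and $1/2$.
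\end{abstract}

\section{Introduction}

Opinion dynamics studies how simple rules of individual behavior produce collective beliefs. In the Hegselmann--Krause (HK) model \cite{HK02}, every agent repeatedly averages the opinions that lie within a confidence threshold of its own. To ask whether the resulting beliefs are correct, Hegselmann and Krause \cite{HK06} added a truth value, which attracts some agents called truth seekers. The seekers converge to the truth \cite{KR,Chazelle}, but other agents may be left behind for good.

Random noise, which models the free flow of information, changes this picture. Su, Chen and Hong \cite{SCH} proved that weak noise removes the fragmentation of the HK model. Su and Yu \cite{SY} then proved that it brings all agents close to the truth. Their admissible noise strength depends on the population only through the share of seekers, but their model lets every agent talk to every other. For agents on a social network, Su, Chen, Yu and Wang \cite{SCYW} showed that a connectivity condition decides whether noise can synchronize the opinions. In that result the noise strength is chosen after the network.

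A society, however, does not adjust its noise to its network. What happens on a large network when the noise is weak but fixed? One expects poorly connected groups to drift and lose track of the truth. A systematic error seems much less likely, since the noise is unbiased, all influence is attractive, and the only outside signal is the truth. Related examples of distortion rely on further ingredients, such as repulsive influence \cite{TS} or competing parties \cite{Stewart}.

We prove that every continuous systematic error compatible with the left--right symmetry of the model does occur. For confidence thresholds $\epsilon\le1/4$ and noise strengths $0<\delta<\epsilon/10$, Theorem \ref{main} characterizes the continuous maps $f$ of $[\delta,1-\delta]$ into itself for which networks can make the non-seekers believe $f(A)$, on time average, whenever the truth is $A$. Someone who only decides who knows whom, and does not know $A$, can thus make nearly everyone believe $1-A$. Without noise, the same society converges to the truth from all initial opinions near it. Theorem \ref{equal} shows that, in our family of networks, such a reversal requires unequal degrees.

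The proof rests on the observation that the size of a community sets its time scale, while its degree acts as a temperature. The limiting laws are nested Gibbs measures, of a kind known in the physics of systems with several heat baths \cite{CK,CKM,AMM}. We derive them from the discrete model by the method of occupation measures (cf.\ \cite{Kurtz}). Stahl, Lake and Khemani \cite{SLK} recently used two temperatures and a designed Hamiltonian to simulate active dynamics. Here the interaction cannot be designed, and the main task is to obtain repulsion, and then arbitrary functions, from the HK rule alone.

Section \ref{model} formulates the problem, and Section \ref{results} states and proves the results. Section \ref{example} gives an example, and Section \ref{concl} lists some open questions.

\section{Preliminary and Formulation}\label{model}

\subsection{Truth Seeking Model on a Network}
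A \emph{network} is a finite simple undirected graph on $\V=\{1,\dots,n\}$ together with a set $\Sk$ of truth seekers, $\emptyset\ne\Sk\ne\V$. Agent $i$ has the opinion $x_i(t)\in[0,1]$. Its neighbor set $\mathcal N_i(t)$ consists of $i$ and of all $j$ adjacent to $i$ with $|x_j(t)-x_i(t)|\le\epsilon$; the edges to these $j$ are called \emph{active}. Given the truth $A$ and the attraction strength $\alpha$, put
\begin{equation}\label{ydef}
y_i(t)=\alpha\mathbf 1_{\{i\in\Sk\}}A+\bigl(1-\alpha\mathbf 1_{\{i\in\Sk\}}\bigr)\sum_{j\in\mathcal N_i(t)}\frac{x_j(t)}{|\mathcal N_i(t)|}.
\end{equation}
The noise-free model is $x(t+1)=y(t)$.

Suppose that the graph is connected and $\max_i|x_i(0)-A|\le\epsilon/2$. Then all edges stay active in the noise-free model, and the errors $x_i-A$ are multiplied at each step by a fixed substochastic matrix $Q$. Every agent has a path to a seeker, so $Q$ has spectral radius less than one and all opinions converge to $A$.

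\subsection{Free Information Flow}
Following \cite{SY}, let the $\xi_i(t)$ be independent and uniform on $[-\delta,\delta]$, let $\Pi$ be the nearest-point map from $\mathbb R$ to $[0,1]$, and set
\begin{equation}\label{dyn}
x_i(t+1)=\Pi\bigl(y_i(t)+\xi_i(t+1)\bigr).
\end{equation}
On the complete graph this is the model of \cite{SY}. We write $\F_t$ for the history up to time $t$. Throughout,
\begin{equation}\label{par}
0<\epsilon\le\tfrac14,\qquad 0<\delta<\tfrac{\epsilon}{10},\qquad 0<\alpha\le1,
\end{equation}
and we put $I=[\delta,1-\delta]$ and $\sigma^2=\delta^2/3$.

\subsection{Approach a Function of the Truth}
We measure errors on $y_i(t)$, from which $x_i(t+1)$ differs by at most $\delta$. For $f:I\to I$ let
\[
D_f(t)=\frac1{n-|\Sk|}\sum_{i\notin\Sk}|y_i(t)-f(A)|.
\]
\begin{defn}
A network approaches $f$ with $\eta$-precision if, for every $A\in I$ and every $x(0)\in[0,1]^n$, the system \eqref{ydef}--\eqref{dyn} satisfies
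\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}D_f(t)\le\eta\quad\text{a.s.}
\]
\end{defn}
Successful truth seeking corresponds to $f(A)=A$.

\section{Main Results}\label{results}

\begin{thm}\label{main}
Assume \eqref{par}, and let $f:I\to I$ be continuous.
\begin{enumerate}
\item[(i)] Suppose that
\begin{equation}\label{sym}
f(1-A)=1-f(A)\qquad\text{for all }A\in I.
\end{equation}
Then for every $\eta>0$ and $p\in(0,1)$ there is a sequence of connected networks, with $n\to\infty$ and $|\Sk|/n\to p$, each of which approaches $f$ with $\eta$-precision. Moreover, there is a constant $C$ such that, on each of them,
\begin{equation}\label{lin}
\frac1T\sum_{t<T}\E D_f(t)\le\eta
\end{equation}
whenever $A\in I$, $\max_i|x_i(0)-A|\le2\epsilon/5$ and $T\ge Cn$.
\item[(ii)] Conversely, if for every $\eta>0$ some network approaches $f$ with $\eta$-precision, then \eqref{sym} holds.
\end{enumerate}
\end{thm}

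\begin{rem}
From the initial states allowed in \eqref{lin}, the noise-free model converges to the truth. The error is therefore created by the noise. It also matters that $\delta$ is fixed before the network. For a fixed connected network, let $v=\sum_{j\ge0}Q^j\mathbf 1$. If $2\delta\max_iv_i\le\epsilon$, the box $\{|x_i-A|\le\delta v_i\text{ for all }i\}$ is invariant, and by Lemma \ref{reach} below it is reached a.s.
\end{rem}

Two special cases show how far the conclusion of \cite{SY} can be reversed.
\begin{cor}\label{cor}
Assume \eqref{par}, and let $\gamma,\eta>0$. With a share of seekers arbitrarily close to any given $p\in(0,1)$, there are connected networks that approach, with $\eta$-precision,
\begin{enumerate}
\item[(a)] the mirror image $f(A)=1-A$;
\item[(b)] a map $f$ such that $f(A)$ is the point of $I$ farthest from $A$ whenever $|A-1/2|\ge\gamma$.
\end{enumerate}
\end{cor}

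We first compute the long-run law of a family of networks, and then show that these laws can be programmed. The following lemma is the noise protocol of \cite{SY}, which works on any graph.

\begin{lem}\label{reach}
On any network and from any initial state, a.s.\ there is a time at which $\max_i|x_i-A|\le\delta$.
\end{lem}
\begin{proof}
We have $\max_i|y_i(t)-A|\le\max_i|x_i(t)-A|$. With conditional probability at least $4^{-n}$, every $\xi_i(t+1)$ has modulus at least $\delta/2$ and points from $y_i(t)$ towards $A$ (either direction will do if $y_i(t)=A$). Then $|x_i(t+1)-A|\le\max\{|y_i(t)-A|-\delta/2,\ \delta\}$. A run of $\lceil2/\delta\rceil$ such steps occurs a.s.
\end{proof}

\subsection{Community Networks}

Fix $p\in(0,1)$, an integer $K\ge1$, and ranks $r_1,\dots,r_K\in\{1,\dots,K\}$. For a large integer $N$ and $1\le u\le K$, let
\[
q_u=N^{2K+1-u-r_u},\qquad m_u=N^{2K+4+u+2r_u}.
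\]
The community $\V_u$ is a $q_u\times q_u$ array of cells, each containing $m_u$ non-seekers. Two of its agents are adjacent if their cells share a row or a column. Its size $n_u$ and its degree $d_u$, counting the agent itself, are
\[
n_u=q_u^2m_u=N^{6K+6-u},\qquad d_u=(2q_u-1)m_u\sim2N^{4K+5+r_u}.
\]
Thus $n_1\gg\dots\gg n_K\gg\max_{u\ge1}d_u$, and the degrees are ordered by the ranks. The seekers form one more community $\V_0=\Sk$, a clique of size $n_0=d_0=\lceil\frac p{1-p}\sum_{u\ge1}n_u\rceil$.

Any two communities $\V_u,\V_v$ are joined by $B_{uv}=B_{vu}\ge1$ edges, called \emph{bridges}. We require that the limits
\begin{equation}\label{J}
J_{uv}=\lim_{N\to\infty}\frac{2B_{uv}}{\sigma^2d_u}\qquad(1\le u\le K,\ 0\le v\le K,\ v\ne u)
\end{equation}
exist and are finite, and that no agent lies on two bridges. There is room for this when $N$ is large. We call such a sequence of connected networks a \emph{community sequence}. In this subsection $N$ is sufficiently large, and constants do not depend on $N$, on $A\in I$, on time, or on the initial state.

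Let $P$ be the matrix that averages over the $d_u$ neighbors of an agent within its own community $\V_u$. It is symmetric and stochastic. On $\V_u$, $u\ge1$, it has two further properties.
\begin{enumerate}
\item[(P1)] Any two agents have at least $2m_u$ common neighbors, so the entries of $P^2$ are at least $2m_u/d_u^2\ge1/(2n_u)$. Hence $P^2$ at least halves the oscillation $\max-\min$ of any vector.
\item[(P2)] On vectors of mean zero, the eigenvalues of $P$ are $\frac{q_u-1}{2q_u-1}$, $\frac{-1}{2q_u-1}$ and $0$. Hence $P$ at least halves the empirical standard deviation $\sd$ of any vector.
\end{enumerate}
Suppose that all edges inside communities are active. Then the average in \eqref{ydef} equals $(Px(t))_i+e_i(t)$, where
\begin{equation}\label{e}
e_i(t)=\mathbf 1_{\{|x_j(t)-x_i(t)|\le\epsilon\}}\frac{x_j(t)-(Px(t))_i}{d_u+1}
\end{equation}
if $i\in\V_u$ lies on a bridge $ij$, and $e_i(t)=0$ otherwise. In both cases $|e_i(t)|\le1/d_u$.

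Call a state \emph{coherent} if its oscillation on each community is at most $4\epsilon/5$.

\begin{lem}\label{coh}
If $x(0)$ is coherent, then $x(t)$ is coherent for all even $t$, and all edges inside communities are active for all $t$.
\end{lem}
\begin{proof}
For large $N$ we have $\delta+1/d_u\le\epsilon/10$. On $\V_u$, $u\ge1$, the vector $x(1)$ is then within $\epsilon/10$ of $Px(0)$ in the maximum norm. Its oscillation is at most $\epsilon$, so the internal edges are active at time $1$. Therefore $x(2)$ is within $\epsilon/5$ of $P^2x(0)$, and by (P1) its oscillation is at most $2\epsilon/5+2\epsilon/5$. On $\V_0$ the vector $Px$ is constant, so the oscillation at times $1$ and $2$ is at most $\epsilon/5$. Now iterate.
\end{proof}

Let $Y_u(t)$ be the mean of $y(t)$ over $\V_u$, and let $Y=(Y_1,\dots,Y_K)$. Write $\Psi(y)=\E\Pi(y+\xi)=y+\kappa(y)$, where $\xi$ is uniform on $[-\delta,\delta]$. The map $\Psi$ is nondecreasing and $1$-Lipschitz. Also $\kappa=0$ on $I$, and
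\[
\kappa(y)=-\kappa(1-y)=\frac{(\delta-y)^2}{4\delta}\qquad(0\le y\le\delta).
\]
Given $\F_t$, the variables $\zeta_i(t+1)=x_i(t+1)-\Psi(y_i(t))$ are independent and centered, and each ranges over an interval of length at most $2\delta$.

\begin{lem}\label{good}
Let $x(0)$ be coherent and $t\ge N^2$. There is an event $G_t\in\F_t$, with $\Pb(G_t^c)\le2nN^2e^{-N^2}$, on which
\[
|y_i(t)-Y_u(t)|\le\tfrac1N,\quad \operatorname{dist}(y_i(t),I)\le\tfrac1N\qquad(i\in\V_u,\ u\ge1),
\]
and $|y_i(t)-A|\le1/N$ for $i\in\V_0$.
\end{lem}
\begin{proof}
Put $\theta=N^{-2K-2}$, so that $d_u\theta^2\ge N^2$ and $1/d_u\le\theta/2$ for all $u$. Let $G_t$ be the event that $|(P\zeta(s))_i|\le\theta/2$ for all $i$ and all $t-N^2<s\le t$. Hoeffding's inequality gives the probability bound. On $G_t$, for these $s$,
\begin{equation}\label{rec}
\bigl|y_i(s)-\bigl(P\Psi(y(s-1))\bigr)_i\bigr|\le\theta\qquad(i\notin\V_0).
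\end{equation}

Work on $\V_u$ with $u\ge1$. A $1$-Lipschitz map does not increase $\sd$, so (P2) gives $\sd(y(s))\le\frac12\sd(y(s-1))+\theta$. Hence $\sd(y(t))\le3\theta$. A cell is a fraction $q_u^{-2}$ of $\V_u$, so it contains an agent with $|y_i(t)-Y_u(t)|\le3q_u\theta$. Agents in one cell have the same row of $P$, so their values of $y$ differ by at most $2/d_u\le\theta$. As $q_u\le N^{2K-1}$, the first bound follows.

Let $\underline y(s)$ be the minimum of $y(s)$ on $\V_u$. By \eqref{rec}, $\underline y(s)\ge\Psi(\underline y(s-1))-\theta$. Since $\kappa\ge2N^{-2}$ on $[0,\delta-1/N]$ and $\Psi$ is monotone,
\[
\underline y(s)\ge\min\{\underline y(s-1),\ \delta-1/N\}+N^{-2}.
\]
So $\underline y(t)\ge\delta-1/N$. The maximum is treated symmetrically.

On $\V_0$, since $\Psi(A)=A$, we have $\max_i|y_i(s)-A|\le(1-\alpha)\max_i|y_i(s-1)-A|+\theta$. At time $t$ this maximum is thus at most $(1-\alpha)^{N^2}+\theta/\alpha\le1/N$.
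\end{proof}

The mean force carried by a bridge will be
\[
g(z)=\E\bigl[(z+\xi')\mathbf 1_{\{|z+\xi'-\xi|\le\epsilon\}}\bigr]=\frac1{2\delta}\int_{z-\delta}^{z+\delta}w\,\Pb(|w-\xi|\le\epsilon)\,dw,
\]
where $\xi'$ is an independent copy of $\xi$. Put $R=\epsilon+2\delta$. The function $g$ is odd and $C^1$, positive on $(0,R)$, and zero on $[R,\infty)$. Moreover,
\begin{equation}\label{gprop}
g(z)=z\quad(|z|\le\epsilon-2\delta),\qquad g(R-s)=\frac1{4\delta^2}\int_0^s(\epsilon+\delta-v)v\,dv\quad(0\le s\le2\delta).
\end{equation}
We also use the potential $k(z)=\int_{|z|}^\infty g$, which satisfies $k'=-g$.

For $z=(z_1,\dots,z_K)$ let
\begin{equation}\label{drift}
b_u(z)=J_{u0}\,g(A-z_u)+\sum_{v\ge1,\ v\ne u}J_{uv}\,g(z_v-z_u).
\end{equation}
Define probability densities $\pi_u(\cdot\mid z_{<u})$ on $I$ recursively, for $u=K,K-1,\dots,1$, by
\begin{equation}\label{cascade}
\bar b_u(z_{\le u})=\int b_u(z)\prod_{v>u}\pi_v(z_v\mid z_{<v})\,dz_{>u},\qquad
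\pi_u(z_u\mid z_{<u})\propto\exp\int_{\delta}^{z_u}\bar b_u(z_{<u},w)\,dw.
\end{equation}
The \emph{cascade law} $\mu_A$ is the law on $I^K$ with density $\prod_u\pi_u$. This density is jointly continuous in $(A,z)$. Informally, each coordinate sees the earlier ones as frozen and the later ones as averaged.

\begin{lem}\label{unique}
Let $\mu$ be a probability measure on $I^K$. Suppose that
\begin{equation}\label{stein}
\int\varphi(z_{<u})\bigl[h'(z_u)+b_u(z)h(z_u)\bigr]\,d\mu=0
\end{equation}
for all $u$, all polynomials $\varphi$, and all polynomials $h$ vanishing at both ends of $I$. Then $\mu=\mu_A$.
\end{lem}
\begin{proof}
We use downward induction on $u$. Suppose that the conditional density of $z_{>u}$ given $z_{\le u}$ is $\prod_{v>u}\pi_v$; this is vacuous for $u=K$. Then $b_u$ can be replaced by $\bar b_u$ in \eqref{stein}.

Let $\nu$ be the conditional law of $z_u$ given $z_{<u}$. The admissible $h$ have a countable basis and $\varphi$ is arbitrary. So, for almost every $z_{<u}$, we have $\int(h'+\bar b_uh)\,d\nu=0$ for all admissible $h$. By approximation this holds for all $h\in C^1(I)$ vanishing at both ends. If $F$ is continuous and $\int_IF\pi_u=0$, then $h(z)=\pi_u(z)^{-1}\int_\delta^zF\pi_u$ is such a function, and $h'+\bar b_uh=F$. Hence $\int F\,d\nu=0$, which shows that $\nu$ has density $\pi_u$.
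\end{proof}

\begin{lem}\label{limit}
Along a community sequence, or any subsequence of it, let the initial states be coherent, let the truths $A_N\in I$ tend to $A$, and let $T_N/n\to\infty$. Let $t$ be uniform on $\{0,\dots,T_N-1\}$ and independent of the noise. Then the law of $Y(t)$ converges weakly to $\mu_A$, and $\E\max_{i\in\V_1}|y_i(t)-Y_1(t)|\to0$.
\end{lem}
\begin{proof}
The times $t<N^2$ are a vanishing fraction of all times. Let $\langle\cdot\rangle$ denote the expectation averaged over $N^2\le t<T_N$. The events $G_t^c$ contribute less than any power of $1/N$ to all averages below. Lemma \ref{good} gives the last claim, and shows that every limit law of $Y(t)$ is carried by $I^K$. It remains to verify \eqref{stein}.

Let $\bar\kappa_u,\bar\zeta_u,\bar e_u$ be the means of $\kappa(y_i(t)),\zeta_i(t+1),e_i(t+1)$ over $\V_u$, for $u\ge1$. Since $P$ is doubly stochastic,
\[
\Delta_u:=Y_u(t+1)-Y_u(t)=\bar\kappa_u+\bar\zeta_u+\bar e_u.
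\]

\emph{Noise.} On $G_t$ the map $\Pi$ moves each opinion by at most $1/N$, so $\zeta_i=\xi_i+O(1/N)$. By conditional independence,
\begin{equation}\label{noise}
\E[\bar\zeta_u\mid\F_t]=0,\qquad n_u\E[\bar\zeta_u^2\mid\F_t]=\sigma^2+o(1),\qquad \E[|\bar\zeta_u|^3\mid\F_t]=O(n_u^{-3/2}).
\end{equation}

\emph{Bridges.} By \eqref{J}, we always have $|\bar e_u|=O(1/n_u)$. Consider a bridge $ij$ with $i\in\V_u$ and $j\in\V_v$, and read $Y_v$ as $A_N$ if $v=0$. On $G_t$,
\[
x_i(t+1)=Y_u+\xi_i+O(1/N),\qquad x_j(t+1)=Y_v+\xi_j+O(1/N),
\]
and $\E[\,|(Px(t+1))_i-Y_u|\mid\F_t]=O(1/N)$. Since $\xi_j-\xi_i$ has a bounded density, \eqref{e} gives $d_u\E[e_i(t+1)\mid\F_t]=g(Y_v-Y_u)+O(1/N)$. Summing over the bridges,
\begin{equation}\label{bridge}
n_u\E[\bar e_u\mid\F_t]=\tfrac{\sigma^2}2\,b_u(Y(t))+o(1)\quad\text{on }G_t.
\end{equation}

\emph{Boundary.} On $G_t$ we have $|\bar\kappa_u|=O(N^{-2})$. If $\bar\kappa_u\ne0$, then $Y_u$ is within $1/N$ of an end of $I$, and $\bar\kappa_u$ points towards $1/2$. So the conditional mean increment of $(Y_u-\frac12)^2$ is at most $-\frac14|\bar\kappa_u|+O(1/n_u)$ on $G_t$. Summing over $t$, we obtain
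\begin{equation}\label{bdry}
n_u\langle|\bar\kappa_u|\rangle=O(1),\qquad\text{and hence}\qquad n_u\langle\bar\kappa_u^2\rangle\to0.
\end{equation}

Now fix $u,\varphi,h$ as in Lemma \ref{unique}. Put $\Phi(z)=\varphi(z_{<u})\int_\delta^{z_u}h$ and $\varrho=\sum_{1\le v<u}|\Delta_v|+|\bar\kappa_u|+|\bar e_u|$. Taylor's formula at $Y(t)$ gives
\[
\Phi(Y(t+1))-\Phi(Y(t))=\sum_{1\le v<u}\partial_v\Phi\,\Delta_v+\varphi h\,\Delta_u+\tfrac12\varphi h'\,\bar\zeta_u^2+O\bigl(\varrho^2+\varrho|\bar\zeta_u|+|\bar\zeta_u|^3\bigr).
\]
Apply $n_u\langle\cdot\rangle$. The left side telescopes and is $O(n_u/T_N)\to0$. The term with index $v<u$ is $O(n_u/n_v)\to0$, because $\bar\zeta_v$ is centered and $\langle|\bar\kappa_v|+|\bar e_v|\rangle=O(1/n_v)$. The estimates above also give $n_u\langle\varrho^2\rangle\to0$, so the remainder vanishes by \eqref{noise} and the Cauchy--Schwarz inequality.

On $G_t\cap\{\bar\kappa_u\ne0\}$ we have $h(Y_u)=O(1/N)$, so $n_u\langle\varphi h\bar\kappa_u\rangle\to0$ by \eqref{bdry}. By \eqref{noise} and \eqref{bridge}, what remains is
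\[
\tfrac{\sigma^2}2\bigl\langle\varphi\,(h'+b_uh)\bigr\rangle\to0.
\]
Every limit law therefore satisfies \eqref{stein}, and Lemma \ref{unique} applies.
\end{proof}

\subsection{Programming the Cascade Law}

In this subsection we move the origin to $1/2$. Then $I=[-L,L]$ with $L=\frac12-\delta$, and \eqref{sym} says that $f$ is odd. By \eqref{par} we have $3\epsilon+8\delta<1$, that is,
\begin{equation}\label{room}
L>3R/2.
\end{equation}

A \emph{circuit} has inputs $a=(a_1,\dots,a_\ell)\in I^\ell$ and an ordered list of nodes $z_1,\dots,z_K$, where $\ell,K\ge0$. Its drifts are as in \eqref{drift}, with the first term replaced by $\sum_jJ'_{uj}g(a_j-z_u)$. All weights are nonnegative, and the directed graph $\{v\to u:J_{uv}>0\}$ must be acyclic. This graph need not respect the order of the nodes. The nodes are given the cascade law \eqref{cascade}.

Any list of nodes and inputs can be declared the output. Its law is a Markov kernel $M(a,\cdot)$. Call a kernel \emph{realizable} if it is a limit of such kernels in the Wasserstein distance, uniformly in $a$. A map is realizable if the corresponding deterministic kernel is. Realizable kernels are continuous in $a$. They commute with the reflection $z\mapsto-z$, because $g$ is odd.

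\begin{lem}\label{rules}
\begin{enumerate}
\item[(a)] A finite program, in which each new variable is drawn from a realizable kernel applied to earlier variables, defines a realizable kernel.
\item[(b)] If $M_1,M_2$ are realizable kernels from $I^\ell$ to $I$ and $\lambda_1,\lambda_2\ge0$, then the kernel with density on $I$ proportional to
\[
\exp\Bigl(\sum_{j=1,2}\lambda_j\int k(z-w)\,M_j(a,dw)\Bigr)
\]
is realizable. If $M_1,M_2$ come from circuits, it is the law of the first node of a circuit.
\item[(c)] Let $M$ be a realizable kernel from $I\times I^\ell$ to $I$. Suppose that $F(z,a)=\int g(w-z)M(z,a,dw)$ is Lipschitz in $z$, uniformly in $a$. Then for each $t\ge0$ the time-$t$ flow of $\dot z=F(z,a)$ is a realizable map of $(z,a)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) To compose two circuits, list the nodes of the second after those of the first, and use the outputs of the first as inputs of the second. The drifts of the first circuit do not involve the second, so \eqref{cascade} yields the composed kernel. Composition passes to uniform limits, since the kernels are uniformly continuous. Variables can be kept for later use, since inputs may be outputs.

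(b) Given circuits for $M_1$ and $M_2$, list a new node $z$ before all their nodes. Give it the drift $\sum_j\lambda_jg(w_j-z)$, where $w_j$ is the output of the $j$th circuit. No other drift involves $z$. Its averaged drift is thus $\sum_j\lambda_j\int g(w-z)M_j(a,dw)$, which is the derivative of the exponent. This passes to uniform limits because $k$ is Lipschitz.

(c) We have $F(-L,a)\ge0\ge F(L,a)$, so the flow preserves $I$. For small $\tau>0$ consider
\[
U(z')=k(z'-z)+\tau\int k(z'-w)\,M(z,a,dw),\qquad z'\in I.
\]
By \eqref{gprop}, all maximizers satisfy $|z'-z|<\epsilon-2\delta$, and $U$ is strictly concave in that range. So the maximizer is unique. It is a critical point, since $U'(-L)\ge0\ge U'(L)$. Thus it satisfies
\[
z'=z+\tau\int g(w-z')\,M(z,a,dw)=z+\tau F(z,a)+O(\tau^2).
\]
By (b), the density proportional to $e^{\lambda U}$ is realizable. As $\lambda\to\infty$ it concentrates at the maximizer, uniformly in $(z,a)$ by joint continuity and compactness. So this approximate Euler step is realizable. Its $j$th iterate with $\tau=t/j$ converges uniformly to the flow.
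\end{proof}

The first use of these rules locates the midpoint.

\begin{lem}\label{center}
There is an odd Lipschitz function $H$, negative on $(0,L]$, whose flow is realizable. In particular, the constant $0$ is realizable.
\end{lem}
\begin{proof}
The uniform density $\rho_0$ on $I$ is the law of a node without drift. By Lemma \ref{rules}(b), the even densities $\rho_{j+1}\propto\mathbf 1_I\exp(k*\rho_j)$ are realizable. We claim that $\rho_j$ is nonincreasing on $[0,L]$ and strictly decreasing on $[\beta_j,L]$, where $\beta_j=\max\{L-jR,0\}$. This is clear for $j=0$. If it holds for $j$, then for $0<z\le L$,
\[
H_j(z):=(k*\rho_j)'(z)=\int g(w-z)\rho_j(w)\,dw=\int_0^Rg(v)\bigl[\rho_j(z+v)-\rho_j(|z-v|)\bigr]dv\le0.
\]
If $z+R>\beta_j$, the last integrand is negative for $v$ near $R$. So $H_j<0$ on $(\beta_{j+1},L]$, which proves the claim. Take $H=H_j$ with $jR\ge L$. Its flow is realizable by Lemma \ref{rules}(c), and contracts $I$ uniformly to $0$.
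\end{proof}

Next we obtain repulsion from attraction. Let $\chi_t$ be the flow of $\dot v=-g(v)$. By Lemma \ref{rules}(c), the \emph{pull} $\Lambda_t(z,a)=a+\chi_t(z-a)$ of $z$ towards $a$ is realizable. As $t\to\infty$ it converges pointwise to
\[
\Lambda_\infty(z,a)=\begin{cases}a,&|z-a|<R,\\ z,&|z-a|\ge R.\end{cases}
\]
Let $W$ be uniform on $I$, and let $\nu_a$ be the law of $\Lambda_\infty(W,a)$. This kernel is realizable, because $\E|\Lambda_t(W,a)-\Lambda_\infty(W,a)|\le L^{-1}\int_0^R\chi_t(v)\,dv\to0$ uniformly in $a$.

A sample from $\nu_a$ that is pulled towards $z$ for a time $t$ exerts on $z$ the mean force
\[
F_t(z,a)=\int g\bigl(\chi_t(w-z)\bigr)\,\nu_a(dw).
\]
For each fixed $t\ge0$, the flow of $\dot z=F_t(z,a)$ is realizable by Lemma \ref{rules}(a),(c).

\begin{lem}\label{repel}
\begin{enumerate}
\item[(a)] For every $\gamma\in(0,R/2]$ there is $t$ such that $(z-a)F_t(z,a)>0$ whenever $|z|,|a|\le R/2$ and $\gamma\le|z-a|\le R/2$.
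\item[(b)] If $z<L$ and $z-R\ge-L$, then $F_0(z,z-R)>0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By symmetry assume $y=z-a>0$. By \eqref{room}, $\nu_a$ has an atom of mass $R/L$ at $a$, and $z+R\in I$. Since $y\le R/2\le\epsilon-2\delta$, we have $g(\chi_t(y))=ye^{-t}$. Therefore
\[
2L\,F_t(z,a)=-2Rye^{-t}+\int_0^yg\bigl(\chi_t(R-s)\bigr)\,ds.
\]
By \eqref{gprop} there are $C_1,C_2>0$ with $C_1s^2\le g(R-s)\le C_2s^2$ on $[0,2\delta]$. Let $t$ be so large that $s_0=1/(4C_2t)\le\min\{\gamma,\delta\}$. For $s\le s_0$, the trajectory from $R-s$ has speed at most $4C_2s^2$ while it is in $[R-2s,R-s]$. So it stays there up to time $t$, and $g(\chi_t(R-s))\ge C_1s^2$. It follows that
\[
2L\,F_t(z,a)\ge-R^2e^{-t}+\frac{C_1}{3(4C_2t)^3},
\]
which is positive for large $t$.

(b) The law $\nu_{z-R}$ has no mass in $(z-R,z)$ and has density $1/(2L)$ on $(z,L)$.
\end{proof}

By symmetry, no nonzero constant is realizable. The next lemma shows that a common sign is the only obstacle.

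\begin{lem}\label{const}
Let $c_1,\dots,c_\ell\in I$, and let $\varsigma$ be a fair random sign. Then the law of $(\varsigma c_1,\dots,\varsigma c_\ell)$ is realizable.
\end{lem}
\begin{proof}
We first realize $\varsigma R/2$. Applying the flow of $H$ to $W$ for a long finite time gives a symmetric variable $Z$ with $0<|Z|\le R/2$ a.s. Given $\gamma$, take $t$ from Lemma \ref{repel}(a). The field $F_t(\cdot,0)$ is odd, positive on $[\gamma,R/2]$, and nonpositive at $L$. So its flow carries $[\gamma,R/2]$ uniformly towards its first zero $z^*\in(R/2,L]$. The flow of $H$ takes $z^*$ to $R/2$ in a finite time. The composition approximates $\operatorname{sign}(Z)R/2$ as well as we wish on $\{|Z|\ge\gamma\}$. Now let $\gamma\to0$.

Let $\mathcal C$ be the closure of the set of values $\Gamma(R/2)$ of realizable maps $\Gamma:I\to I$. All these maps are odd, so $\Gamma(\varsigma R/2)=\varsigma\Gamma(R/2)$. It therefore suffices to show that $\mathcal C=I$.

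By Lemma \ref{rules}(a), a realizable map of one or two variables takes points of $\mathcal C$ to a point of $\mathcal C$. Using the flow of $H$, we see that $\mathcal C$ is an interval $[c_-,c_+]$ containing $[0,R/2]$. By Lemma \ref{repel}(a), a short flow of $F_t(\cdot,R/2)$ takes $0$ to a point of $(-R/2,0)$. For a suitable $t'$, the flow of $F_{t'}(\cdot,0)$ takes that point to $-R/2$.

Thus $c_+-c_-\ge R$, and so $c_+-R\in\mathcal C$. If $c_+<L$, then by Lemma \ref{repel}(b) the flow of $F_0(\cdot,c_+-R)$ would take $c_+$ to a larger point of $\mathcal C$. Hence $c_+=L$, and symmetrically $c_-=-L$.
\end{proof}

\begin{lem}\label{univ}
For every continuous odd $f:I\to I$ and every $\eta>0$, there is a circuit with the single input $A$ such that $\sup_{A\in I}\int|z_1-f(A)|\,d\mu_A\le\eta$.
\end{lem}
\begin{proof}
\emph{Step 1: programs with constants.} Consider finite programs that have one variable input $A'$ and use constants from $I$ and pulls $\Lambda_t$ with $t<\infty$. Let $\mathcal P$ be the closure in $L^1(I)$ of the functions they compute. We show that $f\in\mathcal P$.

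Programs that also use $\Lambda_\infty$ compute functions in $\mathcal P$. Indeed, replace the last use of $\Lambda_\infty$ by $\Lambda_t$. All later steps are continuous, so the output converges pointwise and boundedly as $t\to\infty$. Now use induction on the number of uses of $\Lambda_\infty$.

To \emph{sweep} $z$ from $c$ to $c'$ means to apply $\Lambda_\infty(\cdot,c_0),\dots,\Lambda_\infty(\cdot,c_j)$ in turn, where $c=c_0,\dots,c_j=c'$ is monotone with steps shorter than $R$. The result is $c'$ if $z$ is at distance less than $R$ from the segment between $c$ and $c'$. Otherwise it is $z$.

For $0\le a<L$, sweep a copy of $A'$ from $a-R$ to $-L$, and then from $0$ to $L$. For $-L<a<0$, sweep it from $a+R$ to $L$, and then from $0$ to $-L$. As $L>R$, in both cases the result is $L$ if $A'>a$, and $-L$ if $A'<a$.

A further sweep from $L$ to any $c\in[0,L]$ gives a variable equal to $c$ if $A'>a$, and to $-L$ if $A'<a$. Use such variables in place of the constants of a sweep within $[0,L]$. On points of $[0,L]$, the resulting operation is that sweep if $A'>a$, and is the identity if $A'<a$.

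Let $-L<a_1<\dots<a_j<L$ and $v_0,\dots,v_j\in[0,L]$. Start from $v_0$ and, for $i=1,\dots,j$, sweep from $v_{i-1}$ to $v_i$ on the condition $A'>a_i$. Outside the jump points, this computes an arbitrary step function with values in $[0,L]$.

Finally, let $\Theta_t$ be the sweep from $0$ to $-L$ with every $\Lambda_\infty$ replaced by $\Lambda_t$. It is continuous, $\Theta_t(L)=L$, and $\Theta_t(0)\to-L$ as $t\to\infty$. So $\Theta_t([0,L])$ contains any given finite subset of $(-L,L]$ when $t$ is large. Hence $\mathcal P$ contains all step functions with values in $(-L,L]$, and therefore $f$.

\emph{Step 2: uniform approximation.} Let $\gamma>0$. Given $A$, draw $A'$ from the density proportional to $\exp(\lambda k(\cdot-A))$ on $I$. This is realizable by Lemma \ref{rules}(b). Fix $\lambda$ so large that $\E|f(A')-f(A)|\le\gamma$ for all $A$. The density is bounded uniformly in $A$. So Step 1 gives a vector $c$ of constants and a realizable kernel $M$, with inputs $(c,A)$, such that
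\[
\int|w-f(A)|\,M(c,A,dw)\le2\gamma\qquad(A\in I).
\]
The law $M(-c,A,\cdot)$ is the reflection of $M(c,-A,\cdot)$, and $f$ is odd. So the same bound holds with $-c$ in place of $c$. We may thus feed $M$ with the random vector $\varsigma c$ of Lemma \ref{const}. Letting $\gamma\to0$, we conclude that $f$ is realizable.

\emph{Step 3: the first node.} Fix $\lambda'$ so large that the density proportional to $\exp(\lambda'k(\cdot-f(A)))$ on $I$ has mean distance at most $\eta/2$ from $f(A)$, for all $A$. Apply Lemma \ref{rules}(b), with weight $\lambda'$, to a circuit that approximates $f$ closely enough.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Take the circuit of Lemma \ref{univ} for the precision $\eta/2$. Let $J_{u0}$ be its input weights, and put $J_{0u}=0$. Since it is acyclic, there are ranks in $\{1,\dots,K\}$ with $r_v>r_u$ whenever $u,v\ge1$ and $J_{uv}>0$. Set
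\[
B_{uv}=1+\Bigl\lfloor\tfrac{\sigma^2}2\bigl(J_{uv}d_u+J_{vu}d_v\bigr)\Bigr\rfloor.
\]
If $u\ge1$ and $J_{vu}>0$, then $d_v/d_u\to0$. So \eqref{J} holds with the weights of the circuit: in the limit, an undirected bridge acts only on the community of lower degree. We obtain a community sequence with $|\Sk|/n\to p$, in which
\[
D_f(t)\le|Y_1(t)-f(A)|+\max_{i\in\V_1}|y_i(t)-Y_1(t)|+O(1/N).
\]

We claim that there are $N_0$ and $C$ such that \eqref{lin} holds for all $N\ge N_0$, all $T\ge Cn$, all $A\in I$ and all coherent initial states. Otherwise there is a sequence of violations with $N\to\infty$, $T/n\to\infty$ and, by compactness, convergent truths. Along it, Lemma \ref{limit} bounds the upper limit of the left side of \eqref{lin} by $\eta/2$, a contradiction. We keep only the networks with $N\ge N_0$. The initial states specified for \eqref{lin} are coherent, so \eqref{lin} is proved.

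Now fix one of these networks and an arbitrary initial state. By Lemma \ref{reach}, the first time $\tau_0$ at which the state is coherent is a.s.\ finite. Fix an even $T\ge Cn$. By Lemma \ref{coh}, the state is coherent at each time $\tau_j=\tau_0+jT$. Let $X_j\in[0,1]$ be the average of $D_f(t)$ over $\tau_j\le t<\tau_{j+1}$. The strong Markov property and the claim give $\E[X_j\mid\F_{\tau_j}]\le\eta$. By the strong law for bounded martingale differences, $\limsup_{j}j^{-1}\sum_{i<j}X_i\le\eta$ a.s. So the network approaches $f$ with $\eta$-precision.

(ii) Run the system with the data $(A,x(0),\xi)$ and with $(1-A,\mathbf 1-x(0),-\xi)$. The two trajectories are mirror images. If the network approaches $f$ with $\eta$-precision, then on average the non-seekers of the first system are within $\eta$ of both $f(A)$ and $1-f(1-A)$. Hence $|f(A)+f(1-A)-1|\le2\eta$, and $\eta$ is arbitrary.
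\end{proof}

The construction needed communities of different degrees. Without this freedom, the truth cannot be reversed in our family.

\begin{thm}\label{equal}
Assume \eqref{par}, and consider a community sequence with $r_1=\dots=r_K$. Let $\eta>0$, and let $N$ be sufficiently large. Then for every $A\in I$, every initial state and every $u\ge1$, a.s.\ all limit points of $T^{-1}\sum_{t<T}Y_u(t)$ lie within $\eta$ of the segment between $A$ and $1/2$.
\end{thm}
\begin{proof}
Move the origin to $1/2$, and assume $A\ge0$ by symmetry. It suffices to show that $0\le\int z_u\,d\mu_A\le A$. The compactness and martingale arguments of the preceding proof then apply to $Y_u-A$ and to $-Y_u$.

Since $d_u/d_v\to1$, we have $J_{uv}=J_{vu}$ for $u,v\ge1$. The law on $I^K$ with density proportional to
\[
\prod_{1\le u<v}e^{J_{uv}k(z_u-z_v)}\prod_{u\ge1}e^{J_{u0}k(z_u-A)}
\]
satisfies \eqref{stein} by integration by parts, so it is $\mu_A$. Each function $e^{Jk}$ is even and nonincreasing on $[0,\infty)$, and is therefore a positive mixture of indicators of symmetric intervals. Thus $\mu_A$ is a mixture of uniform laws on sets $\Omega(A,0)$, where
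\[
\Omega(a,b)=\{z\in\mathbb R^K:\ |z_u-z_v|\le s_{uv},\ |z_u-a|\le s_u,\ |z_u-b|\le L\text{ for all }u,v\}
\]
and $s_{uv},s_u\in(0,\infty]$. If $a\le a'$, $b\le b'$, $z\in\Omega(a,b)$ and $z'\in\Omega(a',b')$, then $z\wedge z'\in\Omega(a,b)$ and $z\vee z'\in\Omega(a',b')$.

Preston's inequality \cite{Preston} states that if two probability densities satisfy $\rho(z\wedge z')\rho'(z\vee z')\ge\rho(z)\rho'(z')$ for all $z,z'$, then every bounded increasing function has at least as large a mean under $\rho'$ as under $\rho$. So the mean of $z_u$ on $\Omega(A,0)$ lies between its means on $\Omega(0,0)$ and $\Omega(A,A)$. By central symmetry these are $0$ and $A$.
\end{proof}

\section{An Example}\label{example}

Our networks are far too large to simulate, so we compare the theorems for concrete parameters instead. Let $\epsilon=0.2$, $\alpha=0.5$ and $A=0.8$, with half of the agents seeking the truth, as in the simulations of \cite{SY}. Let $\delta=0.01$, and let every agent start at $0.8$.

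Without noise, nobody moves. With noise on the complete graph, the error of every agent is asymptotically at most $0.05$, by \cite[Corollary 1]{SY}. Now take $p=1/2$, $\gamma=0.1$ and a small $\eta$ in Corollary \ref{cor}. On the networks of part (a), the non-seekers move to $0.2$, up to an average error $\eta$. On those of part (b), they move to $0.01$. If the truth is changed to $0.3$, the same two networks lead them to $0.7$ and $0.99$.

\section{Conclusions}\label{concl}

The benefit of free information flow depends on who talks to whom. For $\epsilon\le1/4$ and any fixed noise strength $0<\delta<\epsilon/10$, symmetry is the only constraint on the continuous maps of $[\delta,1-\delta]$ into itself that networks can approach. A society can therefore respond accurately to the truth and still be consistently wrong about it, although nobody lies and the noise has no bias.

Our proof gives no useful bound on the size of the smallest such network, and it does not address typical networks. It would be interesting to know whether a single seeker is enough for Theorem \ref{main}, and whether Theorem \ref{equal} has an analogue for all regular graphs.

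\end{document}
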